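# A SHORT PROOF AND A CORRECTION OF THE BAHADUR-TYPE REPRESENTATION OF CONDITIONAL QUANTILES UNDER MIXING

Claude

*Autonomous unpublished manuscript*

**Summary.** Yoshihara (1993) stated representations with almost sure remainder $O(n^{-3/5}\log n)$ for nearest-neighbor and kernel estimators of a conditional quantile. We show that both statements are false as printed, and prove corrected forms by one elementary argument, keeping the original smoothness conditions and mixing rates. Under the original $\phi$-mixing conditions the stated rate holds provided that, given all covariates, the law of each response depends only on its own covariate. The original proof uses this tacitly. For jointly absolutely regular data the rate holds after multiplication by $\kappa_n^{3/4}$, where $\kappa_n=O(n^{1/25})$ is a variance ratio. The exponent $3/4$ cannot be lowered.

*Mathematics Subject Classification:* Primary 62G05; Secondary 62G30, 60F15.

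*Key words and phrases:* Bahadur representation, conditional quantile, nearest neighbors, absolute regularity, $\phi$-mixing, counterexample.

## 1. Introduction

Suppose that a conditional quantile of $Z$ given $X=x_0$ is estimated by the sample quantile of those $Z_i$ whose $X_i$ lie closest to $x_0$. For independent observations, Bhattacharya and Gangopadhyay [2] linearized this estimator with an almost sure error $O(n^{-3/5}\log n)$. Yoshihara [13] stated the same rate for the nearest-neighbor estimator under absolute regularity (his Theorem 1) and for the kernel estimator under $\phi$-mixing (his Theorem 2). Later representations under mixing include those of Polonik and Yao [10] and of Kong, Linton and Xia [7]; the latter assume bounded joint densities. For unconditional quantiles, Wendler [11, Remark 1] found an error in another proof of Yoshihara's and obtained a slower rate.

The two theorems of [13] cannot be proved as printed, because Theorem 3 below gives counterexamples. The second needs only an assumption which its original proof already uses, and with that assumption we prove it in full. The first remains false even with the tacit assumptions of [13], and we prove it with the missing factor.

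Our proof counts observations in a nonrandom family of sets and then checks that the empirical distribution function crosses the level $p$ next to the proposed linearization. This dispenses with the expansion of order statistics, the Kiefer process, the random intermediate quantile and the preliminary consistency rate used in [13]. Apart from one exponential inequality, proved here in a paragraph, it needs only Taylor's formula and the Borel–Cantelli lemma.

Several ingredients are borrowed. The grid comes from Bahadur [1], and direct inversion of the empirical distribution function is familiar from Ghosh [5]. The Taylor expansion and the reduction of the kernel estimator to the nearest-neighbor estimator come from [2]. Controlling neighbors through counts in balls is classical; see Gao, Hou and Lin [4] for mixing data. Lemma 2 is a variant of known blocking inequalities [8, 12]. Renewal constructions of mixing counterexamples go back at least to Davydov [3].

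## 2. The main results

Let $\xi_i=(X_i,Z_i)$, $i\in\mathbb Z$, be strictly stationary, with the law $\pi$ of $(X,Z)$ as marginal. Write $f$ for the density of $X$, and $g(\cdot|x)$, $G(\cdot|x)$ for the conditional density and distribution function of $Z$. Fix $x_0$ and $0<p<1$, and let $G(\theta|x_0)=p$.

**Condition I.** $f_0=f(x_0)>0$, and $f(x_0+u)=f_0+f'(x_0)u+O(u^2)$ as $u\to0$.

**Condition II.** $g_0=g(\theta|x_0)>0$ and, as $(u,z)\to(0,\theta)$,

$$G(\theta|x_0+u)=p+G_xu+\tfrac12G_{xx}u^2+O(|u|^3),\qquad g(z|x_0+u)=g_0+O(|u|+|z-\theta|).$$

Here $G_x$ and $G_{xx}$ are evaluated at $z=\theta$, $x=x_0$. Conditions I and II of [13] imply these, since they make $f''$ and $g_z$ locally bounded, $g(\theta|\cdot)$ differentiable at $x_0$, and $G_{xx}(\theta|\cdot)$ Lipschitz at $x_0$.

For a sequence $\{\eta_i\}$, not necessarily stationary, put

$$\Delta_{i,m}=\sup_{D\in\sigma(\eta_j:\,j\ge i+m)}\big|P(D\mid\eta_j,\ j\le i)-P(D)\big|.$$

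The sequence is *absolutely regular* with rate $\beta$ if $E\Delta_{i,m}\le\beta(m)$ for all $i,m$, and *$\phi$-mixing* with rate $\phi$ if $\Delta_{i,m}\le\phi(m)$ a.s. for all $i,m$. Call a rate $\beta$ *admissible* if it is nonincreasing and $\sum m^2\beta^{1/5}(m)<\infty$. With $\mathcal X=\sigma(X_i:i\in\mathbb Z)$, the mixing hypotheses of [13] read as follows.

**Condition III.** $\{X_i\}$ is absolutely regular with an admissible rate $\beta$. The variables $\Delta_{i,m}$ of $\{Z_i\}$, formed under $P(\cdot|\mathcal X)$, have unconditional mean at most $\beta(m)$.

**Condition IV.** $\{X_i\}$ is $\phi$-mixing with an admissible rate. Almost surely, $\{Z_i\}$ is $\phi$-mixing with the same rate under $P(\cdot|\mathcal X)$.

Two further properties are used in [13], although they do not follow from these conditions. The first is asserted in its Summary and Section 2. The second is used to compute conditional means in the proofs of its Lemma 7 and Theorem 2.

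**Condition V.** The sequence of pairs $\{\xi_i\}$ is absolutely regular with an admissible rate.

**Condition VI.** $P(Z_i\le z\mid\mathcal X)=G(z|X_i)$ a.s. for all $i$ and $z$.

We now define the estimators. The density $f_Y$ of $Y=|X-x_0|$ and the conditional distribution function $G^*(\cdot|y)$ of $Z$ given $Y=y$ satisfy

$$f_Y(y)=\sum_\pm f(x_0\pm y),\qquad f_Y(y)G^*(z|y)=\sum_\pm f(x_0\pm y)G(z|x_0\pm y).\tag{2.1}$$

Arrange the first $n$ observations by increasing $Y_i=|X_i-x_0|$, breaking ties in any way, to obtain $(Y_{n,i},Z_{n,i})$, $1\le i\le n$. Let $\hat G_{n,k}$ be the empirical distribution function of $Z_{n,1},\dots,Z_{n,k}$, and let $\hat\theta_{n,k}$ be the $[kp]$th smallest of these values. The kernel estimator is $\tilde\theta_{n,h}=\hat\theta_{n,K_n(h)}$, where $K_n(h)=\#\{1\le i\le n:Y_i\le h/2\}$.

With $G^{-1}(u)=\inf\{z:G(z|x_0)\ge u\}$, put

$$Z^*_{n,i}=G^{-1}\big(G^*(Z_{n,i}|Y_{n,i})\big),\qquad S_k=\sum_{i=1}^k\{I(Z^*_{n,i}>\theta)-(1-p)\},\qquad \rho=-\frac{f_0G_{xx}+2f'(x_0)G_x}{24f_0^3g_0}.$$

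The remainders of [13] are defined by

$$\hat\theta_{n,k}-\theta=\rho\Big(\frac kn\Big)^2+\frac{S_k}{kg_0}+R_{n,k},\qquad 
\tilde\theta_{n,h}-\theta=\rho f_0^2h^2+\frac{S_{[nhf_0]}}{[nhf_0]g_0}+R^*_{n,h}.$$

For arbitrary fixed $0<a<b$, let

$$\mathcal R_n=\max_{[an^{4/5}]\le k\le[bn^{4/5}]}|R_{n,k}|+\sup_{an^{-1/5}\le h\le bn^{-1/5}}|R^*_{n,h}|.$$

Finally, let $N_l(A)=\sum_{i=1}^lI(\xi_i\in A)$, and let $\kappa_n$ be the least number $\ge1$ such that

$$\operatorname{Var}N_l(A)\le\kappa_n\,l\,\{\pi(A)+n^{-3/5}\}\quad\text{for all Borel }A\subset\mathbb R^2\text{ and }l\le n^{1/5}.\tag{2.2}$$

**Theorem 1.** *Under Conditions I, II and V,*

$$\mathcal R_n=O(\kappa_n^{3/4}n^{-3/5}\log n)\quad a.s.$$

*This bound is always $O(n^{-57/100}\log n)$. It is $O(n^{-3/5}\log n)$ if, in addition, either of the following holds:*

(a) *$P(\xi_0\in A,\ \xi_j\in A)\le C\pi(A)^2$ for some $C$, all $j\ge1$ and all Borel $A$;*

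(b) *$\{\xi_i\}$ is $\phi$-mixing with a summable rate.*

**Theorem 2.** *Under Conditions I, II, IV and VI,*

$$\mathcal R_n=O(n^{-3/5}\log n)\quad a.s.$$

**Theorem 3.** *Let $\pi$ be uniform on $(-1,1)\times(-\frac12,\frac12)$, $x_0=0$ and $p=\frac12$, so that the smoothness conditions of* [13] *hold.*

(i) *There is a stationary sequence with marginal $\pi$ which satisfies Conditions III, V and VI and has the following property. Along a subsequence, $\kappa_n=O(n^{1/100})$ and, for $k=n^{4/5}/2$, the variable $n^{3/5-3/400}R_{n,k}$ converges in law to a continuous distribution.*

(ii) *There is a stationary sequence with marginal $\pi$ which satisfies Conditions III and IV and has the following property. For any nonrandom $k$ and $h$ in the ranges above, $|R_{n,k}|$ and $|R^*_{n,h}|$ exceed $n^{-3/10}/5$ with probability tending to one.*

**Remark.** Part (i) refutes Theorem 1 of [13] even with both tacit assumptions, and shows that the exponent $3/4$ in our Theorem 1 cannot be lowered. We do not claim that $57/100$ is optimal. Part (ii) shows that Condition VI cannot be omitted from Theorem 2.

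## 3. Preliminaries

An admissible rate satisfies $m^3\beta^{1/5}(m)\le3\sum_{j\le m}j^2\beta^{1/5}(j)\le C$. Therefore

$$\beta(m)=O(m^{-15}),\qquad\sum m^{14}\beta(m)\le C^4\sum m^2\beta^{1/5}(m)<\infty.\tag{3.1}$$

**Lemma 1.** *Under Condition V, $\kappa_n=O(n^{1/25})$. If* (a) *or* (b) *also holds, then $\kappa_n=O(1)$.*

**Proof.** Let $\gamma_j$ be the positive part of $P(\xi_0\in A,\xi_j\in A)-\pi(A)^2$. Then

$$\operatorname{Var}N_l(A)\le l\Big\{\pi(A)+2\sum_{j\ge1}\gamma_j\Big\}.\tag{3.2}$$

Since $\gamma_j\le\min\{\pi(A),\beta(j)\}$, (3.1) gives

$$\sum\gamma_j\le C\pi(A)^{14/15}\le Cn^{1/25}\{\pi(A)+n^{-3/5}\}.$$

Under (a), $\gamma_j\le\min\{C\pi(A)^2,\beta(j)\}\le\pi(A)\sqrt{C\beta(j)}$. Under (b), $\gamma_j\le\pi(A)\phi(j)$. □

**Lemma 2.** *Let $\eta_1,\dots,\eta_n$ take values in $[0,1]$ and be absolutely regular with rate $\beta$. Divide them into consecutive blocks of length $m\le n$, the last possibly shorter. Suppose the variances of the block sums add up to at most $v$. Then, for $t\ge3$,*

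$$P\Big(\Big|\sum_{i=1}^n(\eta_i-E\eta_i)\Big|>6(\sqrt{vt}+mt)\Big)\le4e^{-t}+4\frac nm\beta(m).$$

**Proof.** Let $U_1,\dots,U_q$ be the centered sums over the odd blocks, so that $q\le n/m$. Put $\lambda=(m+\sqrt{v/t})^{-1}$ and $c_j=E(e^{\lambda U_j}\mid U_1,\dots,U_{j-1})$. As $|\lambda U_j|\le1$,

$$Ec_j\le1+\lambda^2EU_j^2,\qquad E|c_j-Ec_j|\le3\beta(m).$$

The product $\prod_j(e^{\lambda U_j}/c_j)$ has mean one. By Markov's inequality, outside an event of probability at most $e^{-t}+q\beta(m)$ this product is at most $e^t$ and $\sum|c_j-Ec_j|\le3$. In that case

$$\lambda\sum U_j\le t+\sum(c_j-1)\le t+3+\lambda^2v,$$

and hence $\sum U_j\le3(\sqrt{vt}+mt)$. The same argument applies to $-U_j$ and to the even blocks. □

Until Theorems 1 and 2 are proved, we assume the hypotheses of one of them. **In the case of Theorem 2, the symbol $\kappa_n$ stands for $1$.** Put

$$r=n^{4/5},\qquad d_n=\kappa_n^{1/2}n^{2/5}\log n,\qquad e_n=\kappa_n^{3/4}n^{1/5}\log n.$$

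By Lemma 1, both theorems reduce to $\mathcal R_n=O(e_n/r)$ a.s., and

$$n^{1/5}+n^{-1/5}d_n+d_n^2/r=O(e_n),\qquad n^{2/5}+e_n=o(d_n),\qquad d_n=o(r).\tag{3.3}$$

All $O$ and $o$ terms below are uniform over the indicated ranges.

**Lemma 3.** *Let $\mathcal A_n$ be a nonrandom family of $O(n^{6/5})$ Borel sets. Almost surely, for $A\in\mathcal A_n$,*

$$N_n(A)-n\pi(A)=O\Big(\sqrt{\kappa_n\{n\pi(A)+d_n\}\log n}\Big).\tag{3.4}$$

*The right side is $o(d_n)$ when $n\pi(A)=O(r)$, and $O(e_n)$ when $n\pi(A)=O(d_n)$.*

**Proof.** We use Lemma 2 with $m=[n^{1/5}]$ and $t=3\log n$, so that $mt\le3\sqrt{d_n\log n}$. Each $m$ arises from $O(m^4)$ values of $n$. Thus (3.1) gives

$$\sum_nn^{6/5}\Big\{n^{-3}+\frac nm\beta(m)\Big\}\le C+C\sum_mm^{14}\beta(m)<\infty,$$

and likewise for an admissible $\phi$. By the Borel–Cantelli lemma, the bounds supplied by Lemma 2 hold almost surely for all large $n$ and all $A\in\mathcal A_n$.

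Under Condition V, take $\eta_i=I(\xi_i\in A)$ and $v=\kappa_n\{n\pi(A)+n^{2/5}\}$. This gives (3.4).

Now assume Conditions IV and VI. For $\phi$-mixing variables in $[0,1]$ and $i<j$,

$$\operatorname{Cov}(\eta_i,\eta_j)=E\big[\eta_i\{E(\eta_j|\eta_i)-E\eta_j\}\big]\le\phi(j-i)E\eta_i.$$

So we may take $v=C\sum E\eta_i$, with $C=1+2\sum\phi(j)$. By Condition VI,

$$\mu:=E(N_n(A)|\mathcal X)=\sum_{i=1}^n\psi(X_i),\qquad\psi(x)=\int I((x,z)\in A)\,g(z|x)\,dz.$$

Apply Lemma 2 to $\psi(X_i)$ under $P$, and to $I(\xi_i\in A)$ under $P(\cdot|\mathcal X)$. We obtain

$$|\mu-n\pi(A)|\le6\big(\sqrt{Cn\pi(A)t}+mt\big),\qquad|N_n(A)-\mu|\le6\big(\sqrt{C\mu t}+mt\big).$$

The first bound gives $\mu=O(n\pi(A)+d_n)$, and adding the two gives (3.4). □

The sets to be counted are built from

$$W_s=\Big\{(x,w):|x-x_0|\le\frac{s}{2nf_0}\Big\},\qquad H_z=\{(x,w):w\le z\},\qquad B=\big\{(x,w):G^*\big(w\,\big|\,|x-x_0|\big)\le p\big\}.$$

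Observe that $Z^*_{n,i}\le\theta$ exactly when the $i$th nearest observation lies in $B$. Also, $G^*(\cdot|y)$ is continuous, so

$$P((X,Z)\in B\mid Y)=p.\tag{3.5}$$

**Lemma 4.** *For $0\le s\le s'=O(r)$ and $|z-\theta|\le d_n/r$,*

$$n\pi(W_s)=s+O(n^{2/5}),\qquad n\pi(W_{s'}\setminus W_s)=O(s'-s),\tag{3.6}$$

$$n\pi(W_s\cap H_z)-n\pi(W_s\cap B)=g_0s\{z-\theta-\rho(s/n)^2\}+O(e_n),\tag{3.7}$$

$$n\pi\big(W_s\cap(H_z\,\triangle\,B)\big)=O(d_n).\tag{3.8}$$

**Proof.** Condition I gives $f_Y(y)=2f_0+O(y^2)$, and (3.6) follows. For $u=O(n^{-1/5})$, Condition II and (3.3) give

$$G(z|x_0+u)-p=g_0(z-\theta)+G_xu+\tfrac12G_{xx}u^2+O(e_n/r).$$

Multiply by $f(x_0+u)$ and add the results for $u=\pm y$. The odd terms cancel, and (2.1) yields

$$f_Y(y)\{G^*(z|y)-p\}=2f_0g_0\{z-\theta-12\rho f_0^2y^2\}+O(e_n/r).\tag{3.9}$$

Integration over $0\le y\le s/(2nf_0)$ proves (3.7).

Given $Y=y$, each of $H_z$ and $B$ restricts $Z$ to a left half-line. The two half-lines are nested, so their symmetric difference has conditional probability $|G^*(z|y)-p|$. Integrating the absolute value of (3.9) proves (3.8). □

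## 4. Proofs

**Proof of Theorems 1 and 2.** Choose $M$ so that $a,b,af_0,bf_0$ all lie in $(1/M,M)$. Consider the grids

$$\mathcal S=n^{1/5}\mathbb Z\cap[0,2Mr],\qquad\mathcal Z=\{z\in\theta+n^{-3/5}\mathbb Z:|z-\theta|\le d_n/r\}.$$

Each has $O(n^{3/5})$ points, so Lemma 3 applies to the sets

$$W_{s'}\setminus W_s,\qquad(W_{s'}\setminus W_s)\cap B,\qquad W_s\cap(H_z\setminus B),\qquad W_s\cap(B\setminus H_z),$$

where $s,s'\in\mathcal S$ and $z\in\mathcal Z$. Fix a sample path on which its conclusion holds and no $X_i$ equals $x_0$, so that $W_0$ contains no observation. The rest of the proof is deterministic.

Put $N(s)=N_n(W_s)$ and $T(s)=pN(s)-N_n(W_s\cap B)$. The expectations of the counts are given by (3.5) and Lemma 4. Hence, at the grid points,

$$N(s)=s+o(d_n),\qquad T(s)=o(d_n),\tag{4.1}$$

$$N(s')-N(s)=O(e_n)\quad\text{if }s,s'\text{ are adjacent},\tag{4.2}$$

$$T(s')-T(s)=O(e_n)\quad\text{if }|s'-s|\le d_n,\tag{4.3}$$

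$$N_n(W_s\cap H_z)-pN(s)=g_0s\{z-\theta-\rho(s/n)^2\}-T(s)+O(e_n).\tag{4.4}$$

*The nearest-neighbor estimator.* For $r/M\le k\le Mr$, let $s_k$ be the largest $s\in\mathcal S$ with $N(s)\le k$. By (4.1), it is not the last grid point when $n$ is large. By (4.2), the $k$ nearest observations consist of all those in $W_{s_k}$ and $O(e_n)$ others. Therefore

$$s_k=k+o(d_n),\qquad S_k=T(s_k)+O(e_n)=o(d_n).\tag{4.5}$$

Denote the proposed linearization by

$$z_k=\theta+\rho(k/n)^2+\frac{S_k}{kg_0}.$$

Then $R_{n,k}=\hat\theta_{n,k}-z_k$ and $z_k-\theta=o(d_n/r)$.

Take $s=s_k$ in (4.4). The first term on the right has derivative $O(d_n/r)$ in $s$, so replacing $s_k$ by $k$ there costs $O(d_n^2/r)=O(e_n)$. Thus

$$k\hat G_{n,k}(z)-kp=g_0k(z-z_k)+O(e_n)\qquad(z\in\mathcal Z).\tag{4.6}$$

The mesh of $\mathcal Z$ is at most $e_n/r=o(d_n/r)$. For any fixed $\Lambda>0$ and all large $n$, there are consequently points $z^\pm\in\mathcal Z$ with

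$$\Lambda e_n/r\le\pm(z^\pm-z_k)\le(\Lambda+1)e_n/r.$$

The constant in (4.6) does not depend on $\Lambda$. For $\Lambda$ large enough we get

$$k\hat G_{n,k}(z^-)<[kp]\le k\hat G_{n,k}(z^+),$$

that is, $z^-<\hat\theta_{n,k}\le z^+$. This proves

$$R_{n,k}=\hat\theta_{n,k}-z_k=O(e_n/r)\qquad(r/M\le k\le Mr).\tag{4.7}$$

*The kernel estimator.* Put $k=[nhf_0]$ and $K=K_n(h)=N(nhf_0)$. Monotonicity of $N$ and (4.1) give $K=k+o(d_n)$, so both integers lie in $[r/M,Mr]$ for large $n$. By (4.5) and (4.3), $S_K-S_k=O(e_n)$. Hence

$$z_K-z_k=O\Big(\frac{rd_n}{n^2}+\frac{e_n}r+\frac{d_n^2}{r^2}\Big)=O(e_n/r).$$

Applying (4.7) at $K$ gives $\tilde\theta_{n,h}=z_k+O(e_n/r)$. Since $(k/n)^2=f_0^2h^2+O(1/n)$, we conclude that $R^*_{n,h}=O(e_n/r)$, uniformly in $h$. □

**Proof of Theorem 3.** Here $\theta=\rho=0$, $g_0=1$, $Z^*_{n,i}=Z_{n,i}$, and $Y$ is uniform on $(0,1)$.

(i) We quote two classical facts, which are needed only for this example.

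* (Lindvall [9]) Take two independent renewal processes on the integers with the same aperiodic lifetime law. If the lifetimes and both delays have finite moments of order $\alpha>1$, so has the time of the first simultaneous renewal.
* (Kiefer [6]) Let $F_q$ be the empirical distribution function of $q$ independent uniform variables on $(-\frac12,\frac12)$. Then $q^{3/4}\{F_q^{-1}(\frac12)+F_q(0)-\frac12\}$ converges in law to $2^{-1/2}\zeta_1|\zeta_2|^{1/2}$, where $\zeta_1,\zeta_2$ are independent standard normal variables.

*Construction.* Let $\ell_1=2$ and $\ell_{j+1}=\ell_j^6$. Put $L(x)=\ell_j$ for $\ell_{j+1}^{-20}<|x|\le\ell_j^{-20}$, and $L(x)=1$ elsewhere. Then $EL(X)^{16}\le1+\sum\ell_j^{-4}<\infty$.

Draw independent marks $(x,z)$ from the probability law $d\nu=c_0L^{-1}d\pi$, where $c_0$ is the normalizing constant. Repeat each mark $L(x)$ times to form a *run*, and let $\{\xi_i\}$ be the stationary version of the resulting sequence. The run covering time $0$ has the length-biased mark law $L\,d\nu/c_0=d\pi$, as required.

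*The conditions.* Take two independent copies, and let $\tau$ be the first positive time at which both start a run. Runs of length one occur with positive probability, and the delay of each copy is at most its $L(X_0)$. The first fact therefore gives $E\tau^{16}<\infty$.

Following the first copy before $\tau$ and the second from $\tau$ on reproduces the original law. So the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge m}$ is within $P(\tau>m)$ of the product of its marginals in total variation. This distance equals $E\Delta_{0,m}$. Condition V thus holds with the admissible rate $\beta(m)=Cm^{-16}$.

Given $\mathcal X$, the runs are known and their $Z$-values are independent and uniform. This gives Condition VI. It also makes $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge m}$ conditionally independent unless $0$ and $m$ share a run. That event has probability at most $P(L(X)>m)=O(m^{-16})$, so Condition III holds.

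*The remainder.* Let $\ell=\ell_j$, $n=\ell^{100}$, $k=\ell^{80}/2$ and $q=k/\ell$; the integer $q$ is even. With probability tending to one as $j\to\infty$,

$$\min_{1\le i\le n}Y_i>\ell^{-120},\qquad \min(Y_1,Y_n)>\ell^{-20},\qquad\#\{1\le i\le n:Y_i\le\ell^{-20}\}\ge k.$$

The first two assertions follow from union bounds. The third follows from Chebyshev's inequality, since the count has mean $2k$ and, by (3.2), variance $O(n)$.

On this $\mathcal X$-measurable event, the $k$ nearest observations form exactly $q$ complete runs of length $\ell$. If $F_q$ is the empirical distribution function of their $q$ values of $Z$, then

$$R_{n,k}=F_q^{-1}(\tfrac12)+F_q(0)-\tfrac12.$$

As $q^{3/4}=2^{-3/4}n^{3/5-3/400}$, the second fact gives the asserted convergence.

*The size of $\kappa_n$.* Let $a_i$ be the probability that $\xi_0\in A$ and that $0$ and $i$ share a run. Then

$$\sum_{i\ge1}a_i\le\int_AL\,d\pi\le\ell\pi(A)+\sum_{j'>j}\ell_{j'}^{-19}\le\ell\pi(A)+n^{-3/5}.$$

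If $0$ and $i$ lie in different runs, the run containing $i$ starts at some $t\in\{1,\dots,i\}$ with a fresh mark. Hence

$$P(\xi_0\in A,\xi_i\in A)\le a_i+\pi(A)\sum_{t=1}^i\nu(A\cap\{L>i-t\})\le a_i+c_0\pi(A)^2.$$

Together with $\gamma_i\le\beta(i)$, this gives $\gamma_i\le a_i+\pi(A)\sqrt{c_0\beta(i)}$. By (3.2), $\kappa_n=O(\ell)=O(n^{1/100})$.

(ii) Let the $X_i$ be independent and uniform on $(-1,1)$, and put

$$V_i=\min\{Y_{i-j}:j\ge1,\ Y_{i-j}\le j^{-5/4}\}.$$

The set contains $Y_{i-1}$ and is a.s. finite by the Borel–Cantelli lemma. So $V_i$ is positive and has a continuous distribution function $F$. Considering only $j\le v^{-4/5}$ shows that, for small $v$,

$$F(v)\ge1-(1-v)^{[v^{-4/5}]}\ge\tfrac12v^{1/5}.$$

Define $Z_i=\frac12F(V_i)\operatorname{sgn}X_{i-1}$. This variable is uniform on $(-\frac12,\frac12)$ and independent of $X_i$. Conditions III and IV hold because the $X_i$ are independent and the $Z_i$ are $\mathcal X$-measurable.

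For $1\le i\le n$ we have $V_i\ge\min(V_1,Y_1,\dots,Y_n)$, and this minimum exceeds $n^{-3/2}$ with probability tending to one. With probability tending to one, therefore, all of $Z_1,\dots,Z_n$, and hence both estimators, have absolute value at least $n^{-3/10}/4$.

On the other hand, given all the $Y_i$, the signs of the $Z_i$ are independent and symmetric. Thus $ES_k^2=k/4$, and both linear terms are $O_P(n^{-2/5})$. The assertion follows. □

**Remark.** The step of [13] which fails for example (i) is its Lemma 7. The exponent in its inequality (3.22) is printed with $m^{-1/2}t$ where a Bernstein inequality has the square of this quantity. With the square restored, the exponent in its (3.29) is of order $n^{-1/5}\log n$, so the bound does not tend to zero.

## References

[1] R. R. Bahadur, A note on quantiles in large samples, *Ann. Math. Statist.*, **37** (1966), 577–580.

[2] P. K. Bhattacharya and A. K. Gangopadhyay, Kernel and nearest-neighbor estimation of a conditional quantile, *Ann. Statist.*, **18** (1990), 1400–1415.

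[3] Yu. A. Davydov, Mixing conditions for Markov chains, *Theory Probab. Appl.*, **18** (1973), 312–328.

[4] Y. Gao, Y. Hou and Z. Lin, Nearest-neighbor radii under dependent sampling, arXiv:2605.14343 (2026).

[5] J. K. Ghosh, A new proof of the Bahadur representation of quantiles and an application, *Ann. Math. Statist.*, **42** (1971), 1957–1961.

[6] J. Kiefer, On Bahadur's representation of sample quantiles, *Ann. Math. Statist.*, **38** (1967), 1323–1342.

[7] E. Kong, O. Linton and Y. Xia, Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model, *Econometric Theory*, **26** (2010), 1529–1564.

[8] E. Liebscher, Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation, *Stochastic Process. Appl.*, **65** (1996), 69–80.

[9] T. Lindvall, On coupling of discrete renewal processes, *Z. Wahrsch. verw. Geb.*, **48** (1979), 57–70.

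[10] W. Polonik and Q. Yao, Set-indexed conditional empirical and quantile processes based on dependent data, *J. Multivariate Anal.*, **80** (2002), 234–255.

[11] M. Wendler, Bahadur representation for $U$-quantiles of dependent data, *J. Multivariate Anal.*, **102** (2011), 1064–1079; arXiv:1004.2581.

[12] K. Yoshihara, Probability inequalities for sums of absolutely regular processes and their applications, *Z. Wahrsch. verw. Geb.*, **43** (1978), 319–329.

[13] K. Yoshihara, Bahadur-type representation of sample conditional quantiles based on weakly dependent data, *Yokohama Math. J.*, **41** (1993).
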